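# Recovery of Compressible Tensors of Infinite Rank at the Univariate Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

A function on $[0,1]^d$ with bounded mixed derivatives of order $r$ can be recovered from $N$ point values with uniform error $N^{-r}$ times a power of $\log N$. Bachmayr, Dahmen, DeVore and Grasedyck removed the logarithm for tensors of rank one. We remove it for classes of infinite rank. There is an exponent $\beta_0=\beta_0(d,r)$ such that every function whose distance from the tensors of rank $R$, in the mixed derivative norm, is $O(R^{-\beta_0})$ can be recovered to accuracy $O(N^{-r})$ from one fixed set of $N$ points. This covers sufficiently smooth unknown functions of finitely many unknown univariate functions in $W^r_\infty$. If $\beta_0$ is replaced by an exponent $\beta\le d-1$, no deterministic algorithm attains this rate. For tensors of rank at most $R$ and mixed norm at most one, the optimal error is $N^{-r}$ times a factor lying between two positive powers of $\min\{R,\log N\}$. The constants depend on $d$ and $r$, and only queries are counted.

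**Key words and phrases:** query algorithms, tensor sparsity, mixed smoothness, optimal recovery

**AMS Subject Classification:** 41A25, 41A63, 65D15

## 1 Introduction

Tensor methods rest on the expectation that the target function is close to a short sum of products of univariate functions. Bachmayr, Dahmen, DeVore and Grasedyck [1] asked how accurately a function with tensor structure can be found from $N$ deterministic point queries, and they answered the question for a single product. The functions to which tensor methods are applied usually have infinite rank and are only well approximated by tensors of low rank. This paper treats such functions.

Fix integers $d\ge2$ and $r\ge1$, and let $\Omega:=[0,1]^d$. We write $\|f\|$ for the uniform norm and $\|f\|_X$ for the supremum of $|f|$ on $X$, which is zero if $X$ is empty. Logarithms are to base two. Let $MW^r$ be the space of continuous functions with

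$$\|f\|_r:=\max_{\nu\in\{0,\dots,r\}^d}\|\partial^\nu f\|_{L_\infty(\Omega)}<\infty .$$

We say that $f$ has *rank at most $R$* if $f\in U_1\otimes\dots\otimes U_d$ for some spaces $U_j\subset W^r_\infty[0,1]$ of dimension at most $R$. This is the Tucker rank. A sum of $R$ products has rank at most $R$, and a tensor train with ranks $R$ has rank at most $R^2$. Put

$$\sigma_R(f):=\inf_{\operatorname{rank}h\le R}\|f-h\|_r,\qquad \|f\|_{r,\beta}:=\sup_{R\ge0}\,(R+1)^\beta\sigma_R(f). \tag{1.1}$$

Our model class is $\mathcal A^\beta:=\{f:\|f\|_{r,\beta}\le1\}$. Approximation classes of this kind are used in [4] to describe tensor sparsity. For a class $\mathcal K$, let $e_N(\mathcal K)$ be the least worst case uniform error of a deterministic algorithm that makes $N$ point queries, possibly adaptively.

On the unit ball of $MW^r$, sparse grids [3, 12] give the error

$$C(d,r)\,N^{-r}(\log N)^{(r+1)(d-1)}. \tag{1.2}$$

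They are optimal in the uniform norm for the closely related Hölder–Zygmund classes [15]. Let $\mathcal F^r(M)$ consist of the products $f_1(x_1)\cdots f_d(x_d)$ with $\|f_j\|\le1$ and $\|f_j^{(r)}\|_{L_\infty}\le M$. It is proved in [1] that $e_N(\mathcal F^r(M))\asymp N^{-r}$. The dependence on $d$ for this class was studied by Novak and Rudolf [10] and by Krieg and Rudolf [8]. For higher rank there are black box methods such as [2, 9, 11]. These do not come with worst case bounds of order $N^{-r}$ in the uniform norm.

Our main result, Theorem 5.1, is that no bound on the rank is needed. There is an exponent $\beta_0\le C(d)\,r$, and for each $N$ a set of at most $N$ points, such that the values of $f$ at these points determine an approximation $\tilde f_N$ with

$$\|f-\tilde f_N\|\le C(d,r)\,\|f\|_{r,\beta_0}\,N^{-r}. \tag{1.3}$$

This applies to series $\sum c_kf_k$ with $f_k\in\mathcal F^r(M)$ and $|c_k|\le k^{-\beta_0-1}$. It also applies to functions such as $F(v_1(x_1)+\dots+v_d(x_d))$, where the $v_j\in W^r_\infty$ are unknown and $F$ is unknown but sufficiently smooth.

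Section 6 shows that the exponent cannot be small: $N^re_N(\mathcal A^\beta)\to\infty$ if $\beta\le d-1$. For the class $\mathcal T_R$ of functions with rank at most $R$ and $\|f\|_r\le1$, we obtain

$$c\min\{R,\log N\}^{d-1}\le N^r e_N(\mathcal T_R)\le C\min\{R,\log N\}^{\beta_0},\qquad R\ge1,\ N\ge2, \tag{1.4}$$

with $c,C$ depending only on $d$ and $r$. The lower bound explains why (1.3) does not follow from a theorem on finite rank by truncation. Even if $\sigma_R(f)$ decays exponentially, accuracy $N^{-r}$ calls for rank of order $\log N$, and at that rank a logarithmic loss is unavoidable on $\mathcal T_R$.

We do not determine the least admissible exponent, and our $\beta_0$ is large. We make no claim about tractability in $d$ or about the arithmetic cost of computing $\tilde f_N$.

The proof has two parts. Let $g$ be the difference of two functions that fit the data. In §2 we show that only a few sparse grid blocks of $g$ are significant near the level determined by $\|g\|$. In §§3–4 we construct points that detect every function with this property, wherever its significant blocks lie. For a single block, a set of small dispersion suffices [1, 13]. For all blocks together, see the norming sets of Dai and Prymak [5], which have superlinear size.

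## 2 Univariate approximation and tensor products

Let $b$ be the least prime with $b\ge d$. A *shape* is a vector $s\in\mathbb N_0^d$, and its *level* is $|s|:=s_1+\dots+s_d$. Shapes are ordered componentwise, and $\mathbf 1:=(1,\dots,1)$.

Let $\mathcal I_i$ be piecewise polynomial interpolation of degree $r$ on the $b$-adic intervals of length $b^{-i}$, at equally spaced nodes that include the endpoints. Put $\mathcal I_{-1}:=0$ and $\Delta_s:=\bigotimes_j(\mathcal I_{s_j}-\mathcal I_{s_j-1})$. The univariate error estimate, applied in each variable, gives the standard facts

$$f=\sum_s\Delta_sf,\qquad \|\Delta_sf\|\le C\min\{\|f\|,\ b^{-r|s|}\|f\|_r\},\qquad f\in MW^r. \tag{2.1}$$

By Markov's inequality, every $v$ in the range of $\mathcal I_i$ satisfies

$$\|v'\|_{L_\infty}\le Cb^i\|v\|. \tag{2.2}$$

The next lemma is where the rank enters. Its proof compares eigenvalues with singular values, as in Weyl's inequality [14].

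**Lemma 2.1** *Let $\beta>1$, $\|g\|_{r,\beta}\le1$ and $\|g\|\le b^{-rn}$. For every integer $K\ge1$, the number of shapes with*

$$n-K\le|s|\le n+K,\qquad \|\Delta_sg\|\ge b^{-rn-K} \tag{2.3}$$

*is at most $C(d,r,\beta)\,K^d\,b^{(r+1)(d-1)K/(\beta-1)}$.*

**Proof:** Fix a level $m$ and a coordinate $j$. Let $s^1,\dots,s^q$ be shapes of level $m$ that satisfy (2.3) and whose $j$-th entries $t_1<\dots<t_q$ are at least $L$ apart. Let $|\Delta_{s^\mu}g|$ attain its maximum at $x^\mu$. Obtain $s^{\mu\nu}$ and $x^{\mu\nu}$ from $s^\nu$ and $x^\nu$ by replacing their $j$-th entries with those of $s^\mu$ and $x^\mu$. Define the $q\times q$ matrix

$$J_{\mu\nu}(h):=b^{r(m+t_\mu-t_\nu)}\,\Delta_{s^{\mu\nu}}h(x^{\mu\nu}).$$

The diagonal entries of $J(g)$ have modulus at least $\eta:=b^{-(r+1)K}$. By (2.1),

$$|J_{\mu\nu}(g)|\le C\min\{1,\ b^{r(K+t_\mu-t_\nu)}\}.$$

Multiplying the entries by $b^{-r(t_\mu-t_\nu)/2}$ is a similarity transformation, after which they are bounded by $Cb^{rK-r|t_\mu-t_\nu|/2}$. Take $L$ to be a large constant multiple of $K$. The off-diagonal absolute row sums are then at most $\eta/2$, and Gershgorin's theorem gives $|\det J(g)|\ge(\eta/2)^q$.

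The functional $J_{\mu\nu}$ is the tensor product of a functional in $x_j$ that depends only on $\mu$ and a functional in the other variables that depends only on $\nu$. Hence $J$ maps functions of rank at most $R$ to matrices of rank at most $R$. Also $|J_{\mu\nu}(h)|\le C\|h\|_r$. The $i$-th singular value of $J(g)$ is therefore at most $Cq\,i^{-\beta}$, and

$$(\eta/2)^q\le (Cq)^q(q!)^{-\beta}\le(Ce^\beta q^{1-\beta})^q .$$

Thus $q\le C\eta^{-1/(\beta-1)}$. It follows that $s_j$ takes at most $CK\eta^{-1/(\beta-1)}$ values on the shapes of level $m$ satisfying (2.3). There are at most $2K+1$ levels, and a shape is determined by its level and $d-1$ entries. ■

## 3 Low-discrepancy point sets and their rearrangements

In this section $C$ depends only on $d$. The parameters $n\ge0$, $Q\ge2$ and $1\le K\le Q$ are integers, so constant factors can be absorbed into $Q^C$. A set of shapes is *$(n,Q)$-admissible* if it has at most $Q$ elements, all of level at most $n$.

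### 3.1 Digits, colors and slices

Let $\Gamma$ be the set of arrays $x=(x_{j,i})$, with rows $1\le j\le d$, positions $i\ge1$ and entries in $\mathbb F_b=\{0,\dots,b-1\}$. The map $\chi(x)_j:=\sum_ix_{j,i}b^{-i}$ takes $\Gamma$ onto $\Omega$. The digit $x_{j,i}$ is *visible at $s$* if $i\le s_j$. We write $x\sim_sy$ if $x$ and $y$ have the same digits visible at $s$, and call the equivalence classes *$s$-cells*.

We use the construction of Faure [7]. A polynomial $p$ over $\mathbb F_b$ determines an array through its expansions $p(\tau)=\sum_ix_{j,i}(\tau-j)^{i-1}$. For real $a\ge0$, let $P_a$ consist of the arrays of all polynomials of degree less than $\lfloor a\rfloor$, including zero. Put $P_a:=\emptyset$ for $a<0$. By the Chinese remainder theorem,

$$\#P_a\le b^a,\qquad P_a\text{ meets every $s$-cell with }|s|\le a. \tag{3.1}$$

A *coloring* assigns one of finitely many colors to each pair $(j,i)$, using every color infinitely often in every row. The digits of $x$ with color $\kappa$, kept in their order, form a *component* $x^\kappa\in\Gamma$. This identifies $\Gamma$ with a product of copies of itself, as in digit interlacing [6]. The digits of $x^\kappa$ visible at $s$ define a shape $s^\kappa$, and $\sum_\kappa|s^\kappa|=|s|$.

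A *slice* $Z\subset\Gamma$ is obtained by prescribing some digits and leaving infinitely many free in each row. Its *weight* $w_n(Z)$ is the maximum, over $|s|\le n$, of the number of $s$-cells that meet $Z$. For a finite family $\mathcal Z$ of slices, $w_n(\mathcal Z)$ is the sum of the weights, and $\|g\|_{\mathcal Z}$ is the supremum of $|g|$ on their union. Clearly

$$w_n(\Gamma)=b^n,\qquad w_{n+1}(\mathcal Z)\le b\,w_n(\mathcal Z). \tag{3.2}$$

For a finite set $S$ of shapes, let $V(S)$ be the space of sums $\sum_{s\in S}g_s$ in which $g_s$ is constant on $s$-cells. Put ${\downarrow}S:=\{u: u\le s\text{ for some }s\in S\}$. Let $E^j_ig(x)$ be the value of $g$ after the digits of $x$ in row $j$ beyond position $i$ have been set to zero. With $E^j_{-1}:=0$ and $E^j_\infty:=I$, define

$$D_u:=\prod_{j=1}^d\big(E^j_{u_j}-E^j_{u_j-1}\big),\qquad \Pi_S:=\sum_{u\in{\downarrow}S}D_u .$$

The $D_u$ are projections of norm at most $2^d$, and $D_uD_v=0$ for $u\ne v$. The operator $\Pi_S$ is a projection onto $V(S)$.

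### 3.2 Shapes that are close together

We first construct a set that contains a small sparse grid at every location and for every aspect ratio.

**Lemma 3.1** *For every integer $\ell\ge1$ there is a set $G\subset\Gamma$ with $\#G\le(2\ell)^Cb^n$ such that*

$$\|g\|\le(2\ell)^C\|g\|_G,\qquad g\in V(T),$$

*whenever $T$ is a set of shapes of level at most $n$ contained in a cube of side $\ell$.*

**Proof:** For $\theta\in(\mathbb Z/d\ell\mathbb Z)^d$, give $(j,i)$ the color $i+\theta_j$ modulo $d\ell$. Let $G$ be the union of the products $\prod_\kappa P_{|u^\kappa|}$ over all $\theta$ and all $|u|\le n$. Such a product has at most $b^{|u|}$ points. It depends only on $\theta$, on $|u|$, and on the residues of the $u_j$ modulo $d\ell$. Hence $\#G\le2(d\ell)^{2d}b^n$.

Choose a shape $a$ with $T\subset U:=\{u:a\le u\le a+\ell\mathbf 1,\ |u|\le n\}$, and take $\theta_j:=(j-1)\ell-a_j$. Each color occurs exactly once among the pairs $(j,i)$ with $a_j<i\le a_j+\ell$. Thus, for $u\in U$, the shape $u^\kappa$ is either $a^\kappa$ or $(a+\ell\mathbf 1)^\kappa$.

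Fix $z\in\Gamma$. For each $\kappa$ and each of these two shapes $v$, choose a point of $P_{|v|}$ in the $v$-cell of $z^\kappa$. Let $x(u)\in G$ have as its components the points chosen for the shapes $u^\kappa$. Comparing color by color gives

$$x(t)\sim_tz,\qquad x(u)\sim_tx(\min\{u,t\}),\qquad t,u\in U.$$

This yields Smolyak's formula

$$g(z)=\sum_{u\in U}\ \sum_{e\in\{0,1\}^d,\ u-e\ge a}(-1)^{|e|}g(x(u-e)),\qquad g\in V(T).$$

Indeed, if $g$ is constant on $t$-cells, the inner sum vanishes unless $u\le t$, and the remaining terms telescope to $g(x(t))=g(z)$. The formula has at most $2^d(\ell+1)^d$ terms. ■

### 3.3 Shapes that are far apart

The next lemma finds, in any given cell, a point that cannot be distinguished at distant shapes from points of a much smaller set.

**Lemma 3.2** *There are an integer $1\le B\le Q^C$ and sets $Y,H\subset\Gamma$ with*

$$\#Y\le Q^Cb^n,\qquad\#H\le Q^Cb^{n-K}$$

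*that have the following property. Let $S$ be $(n,Q)$-admissible, $|t|\le n$ and $z\in\Gamma$. Then there is $p\in Y$ with $p\sim_tz$ such that, for every $s\in S$ with $s_j\le t_j-B$ for some $j$, the $s$-cell of $p$ meets $H$.*

**Proof:** Let $\rho$ be the least integer with $b^\rho>Q$. Put $m:=dQ(4K+\rho)$ and $B:=2m+\rho$. For $0\le\theta<B$ and $\omega\in\mathbb F_b^\rho$, we merge three arrays $\xi,\eta,\zeta$ into one array $\Phi_{\theta,\omega}(\xi,\eta,\zeta)$, row by row.

The first $\theta$ digits of a row are taken alternately from $\eta$ and $\zeta$. The rest is divided into blocks of length $B$. Each block contains the next $m$ digits of $\eta$ and the next $m$ digits of $\zeta$, and ends with the next $\rho$ digits of $\xi$. We call these last digits the *switch* of the block.

- If the switch equals $\omega$, the digits of $\eta$ and $\zeta$ alternate.
- Otherwise the block is *sorted*: all its digits from $\eta$ precede those from $\zeta$.

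Alternation always starts with $\eta$. The switches occupy fixed positions, so $\Phi_{\theta,\omega}:\Gamma^3\to\Gamma$ is a bijection.

Among the first $i$ digits of a row, between $\rho i/B-2\rho$ and $\rho i/B$ come from $\xi$. Hence at most $2mi/B+2\rho$ come from $\eta$ and $\zeta$ together. Call $i$ *interior* if it is the $e$-th position of a block, with $2K\le e\le2m-2K$. We obtain three counts for the first $i$ digits.

(a) At most $mi/B+\rho$ come from $\zeta$.

(b) If $i$ is interior to an alternating block, at most $mi/B+\rho+1$ come from $\eta$.

(c) If $i$ is interior to a sorted block, at most $mi/B+\rho-K$ come from $\zeta$, because $\eta$ leads by at least $2K$.

With $a:=mn/B+d(\rho+1)$ and $a':=\rho n/B+d\rho$, put

$$Y:=\bigcup_{\theta,\omega}\Phi_{\theta,\omega}(P_{a'}\times P_a\times P_a),\qquad H:=\bigcup_{\theta,\omega}\Phi_{\theta,\omega}(P_{a'}\times P_a\times P_{a-K}).$$

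These sets have the stated sizes, since $a'+2a\le n+C\rho$.

Suppose first that all entries of $t$ and of the shapes in $S$ are at least $B$. Each entry fails to be interior for fewer than $4K+\rho$ values of $\theta$. Since $B>d(Q+1)(4K+\rho)$, some $\theta$ makes all of them interior.

Call $s\in S$ *distant* if $s_j\le t_j-B$ for some $j$, and select one such $j$. In row $j$ of $z$, the switch of the block containing position $s_j$ is visible at $t$. Choose $\omega$ different from these at most $Q$ switches.

In each row $j$, the switch of the block containing position $t_j$ is invisible at $t$. We may therefore change it to $\omega$ without leaving the $t$-cell of $z$. Now write $z=\Phi_{\theta,\omega}(\xi,\eta,\zeta)$. By (3.1), some $\xi'\in P_{a'}$ reproduces all switches up to and including the changed ones. By (a) and (b), some $\eta',\zeta'\in P_a$ reproduce the digits of $\eta,\zeta$ visible at $t$. Then $p:=\Phi_{\theta,\omega}(\xi',\eta',\zeta')$ lies in $Y$, and $p\sim_tz$.

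If $s$ is distant, the block of $p$ containing position $s_j$ in the selected row is sorted. By (a) and (c), at most $a-K$ digits of $\zeta'$ are visible at $s$. We can thus replace $\zeta'$ by a point of $P_{a-K}$ without leaving the $s$-cell of $p$. The resulting point lies in $H$.

To remove the assumption on the entries, carry out the construction with $n+dB$ in place of $n$. Some cell of shape $B\mathbf 1$ contains at most the fraction $3b^{-dB}$ of each of $Y$ and $H$, since fewer than a third of the cells violate each of these two conditions. Keep the points in that cell and delete the first $B$ digits of every row. The case already proved, applied to the shapes $s+B\mathbf 1$ and $t+B\mathbf 1$, gives the lemma. ■

### 3.4 Shapes of low level

We next show that contributions of low level are controlled by slices of small total weight.

**Lemma 3.3** *Fix a coloring and integers $i,i'\ge0$. Let $\#S<(1-1/d)^{-i}$, and suppose $|s^\kappa|\le a$ for all $s\in S$ and all $\kappa$. Let $\varphi=\sum_{s\in S}\varphi_s$ be a function of at least $i+i'$ components, where $\varphi_s$ depends only on digits visible at $s$. If $|\varphi|\le\epsilon$ whenever at least $i'$ of these components lie in $P_a$, then $\|\varphi\|\le(2d+1)^{i+i'}\epsilon$.*

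**Proof:** We use induction on $i+i'$. If $i=0$, then $S$ is empty, and if $i'=0$, there is nothing to prove. Let $i,i'\ge1$ and $S\neq\emptyset$.

For each $j$, fewer than $\#S/d$ shapes $t\in S$ satisfy $\#\{s\in S:s_j\le t_j\}<\#S/d$. Hence some $t\in S$ satisfies this for no $j$. Let $y$ be a value of the first component, and choose $p\in P_a$ with the same digits visible at $t$. Let $y_j$ take its first $j$ rows from $y$ and the others from $p$. Then

$$\varphi(y,\cdot)=\varphi(p,\cdot)+\sum_{j=1}^d\big[\varphi(y_j,\cdot)-\varphi(y_{j-1},\cdot)\big].$$

The first term satisfies the hypotheses with $(i,i'-1,\epsilon)$. In the $j$-th bracket, all $\varphi_s$ with $s_j\le t_j$ cancel. The bracket therefore satisfies the hypotheses with $(i-1,i',2\epsilon)$. Adding the bounds completes the induction. ■

**Lemma 3.4** *There is a family $\mathcal P$ of slices with $w_n(\mathcal P)\le Q^Cb^{n-K}$ such that, for all $(n,Q)$-admissible $S,T$ and all $g\in V(S)$,*

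$$\|g-\Pi_Tg\|\le Q^C\Big(\|g\|_{\mathcal P}+\max_{u\notin{\downarrow}T,\ |u|>n-3K}\|D_ug\|\Big). \tag{3.3}$$

**Proof:** Let $q\ge d$ be the least integer with $Q(3K+1)^d<(1-1/d)^{-q}$. Then $q\le C\log Q$. Give $(j,i)$ the color $i$ modulo $3q$, and put $a:=(n-3K)/(3q)+d$. Let $\mathcal P$ consist of the slices obtained by choosing $q$ colors and prescribing each of these components to be a point of $P_a$. Then

$$w_n(\mathcal P)\le 8^q\,b^{qa}\,b^{2n/3+2dq}\le Q^Cb^{n-K}.$$

Write $g-\Pi_Tg=g_0+g_1$, where $g_0$ collects the terms $D_ug$ with $|u|\le n-3K$. The function $g_1$ has at most $Q(3K)^d$ terms, so it obeys the bound in (3.3). We have $g_0\in V(S')$, where $S'$ is the set of maximal elements of $\{u\in{\downarrow}S:|u|\le n-3K\}$. Here $\#S'\le Q(3K+1)^d$, and $|s^\kappa|\le a$ for $s\in S'$.

For each $j$, the numbers $-1$, $\infty$ and $t_j$ with $t\in T$ cut $\mathbb N_0$ into at most $Q+1$ intervals $(\alpha_j,\alpha_j']$. Each product of such intervals is contained in ${\downarrow}T$ or disjoint from it. Hence $I-\Pi_T$ is a sum of at most $(Q+1)^d$ operators $\prod_j(E^j_{\alpha'_j}-E^j_{\alpha_j})$, each with the property that

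$$\text{every }t\in T\text{ has }t_j\le\alpha_j\text{ for some }j. \tag{3.4}$$

Evaluate one of these operators at a point $z$. It is a mixed difference in the rows with $\alpha_j\ge0$, and the two sequences compared in row $j$ agree up to position $\alpha_j$. Pass from one sequence to the other one color at a time. This splits the mixed difference into at most $(3q)^d$ mixed differences, each of which changes digits of at most $d$ colors.

Fix one of them. Its at most $2^d$ points have common components in the remaining colors, of which there are at least $2q$. Let these components vary, and let $\varphi$ be the resulting difference of $g_0$. By (3.4), the difference always annihilates $V(T)$. So $\varphi$ is also the difference of $g_0+\Pi_Tg=g-g_1$. If $q$ of the varying components lie in $P_a$, all the points lie in a slice of $\mathcal P$, and $|\varphi|\le2^d(\|g\|_{\mathcal P}+\|g_1\|)$. Lemma 3.3 with $i=i'=q$ now gives

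$$\|\varphi\|\le Q^C(\|g\|_{\mathcal P}+\|g_1\|).$$

Since $g_0=(I-\Pi_T)g_0$, summing these estimates bounds $|g_0(z)|$ as required. ■

### 3.5 Replacing a slice by points and lighter slices

**Theorem 3.5** *For every slice $Z$ there are a set $X\subset Z$ and a family $\mathcal Z$ of slices with*

$$\#X\le Q^Cw_n(Z),\qquad w_n(\mathcal Z)\le Q^Cb^{-K}w_n(Z),$$

*such that for all $(n,Q)$-admissible $S$ and all $g\in V(S)$,*

$$\|g\|_Z\le Q^C\max\{\|g\|_X,\|g\|_{\mathcal Z}\}. \tag{3.5}$$

*If $n\le Q$, one can take $\mathcal Z=\emptyset$.*

**Proof:** The free digits identify $Z$ with a copy of $\Gamma$. If $w_n(Z)=b^m$, shapes of level at most $n$ induce shapes of level at most $m$ on this copy. In particular, a slice of the copy has weight $w_n$ in $\Gamma$ at most equal to its weight $w_m$ in the copy. We may therefore assume $Z=\Gamma$. The last assertion then follows from Lemma 3.1 with $\ell=Q$.

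Put $\lambda:=6K$. Write a point of $\Gamma$ as $(x,y)$, where $x$ consists of the digits at positions divisible by $\lambda$ and $y$ of the others. A shape $s$ splits into $s'=\lfloor s/\lambda\rfloor$ and $s''=s-s'$. If $|s|\le n$, their levels are at most $n':=\lfloor n/\lambda\rfloor$ and $n'':=n-n'+d$.

Take $B,Y,H$ from Lemma 3.2 at level $n'+d$. At level $n''$, take $\mathcal P$ from Lemma 3.4 and $G$ from Lemma 3.1 with $\ell:=2d\lambda B$. Put

$$X:=Y\times G,\qquad \mathcal Z:=\{\{h\}\times\Gamma:h\in H\}\cup\{\Gamma\times Z':Z'\in\mathcal P\}.$$

Then $\#X\le Q^Cb^n$ and $w_n(\mathcal Z)\le\#H\,b^{n''}+b^{n'}w_{n''}(\mathcal P)\le Q^Cb^{n-K}$.

Let $g\in V(S)$, and let $\epsilon$ be the maximum in (3.5). By enlarging the shapes, we may assume that all have level $n$. Write $g^x:=g(x,\cdot)$, and call $u$ *high* if $|u|>n''-3K$. We claim that

$$D_ug^x=D_ug^{\tilde x}\quad\text{if $u$ is high, } t\in S,\ u\le t''\text{ and }x\sim_{t'+\mathbf 1}\tilde x. \tag{3.6}$$

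Only the summands of $g$ with $s''\ge u$ contribute to $D_ug^x$. For these, $|s''_j-t''_j|<3K$, so $s_j<t_j+\lambda$ and $s'\le t'+\mathbf 1$. This proves (3.6).

Fix $x$ and $t\in S$. Apply Lemma 3.2 to $x$, the shape $t'+\mathbf 1$ and the shapes $s'+\mathbf 1$ with $s\in S$. Let $p\in Y$ be the resulting point, and put

$$T:=\{s'':s\in S,\ s'_j>t'_j-B\text{ for all }j\}.$$

The shapes $s$ occurring here satisfy $s_j>t_j-\lambda B$ for all $j$. As $|s|=|t|$, they satisfy $|s_j-t_j|\le d\lambda B$. So $T$ lies in a cube of side $\ell$.

Let $u\notin{\downarrow}T$ be high, with $D_ug^p\ne0$. Then $u\le s''$ for some $s\in S$ having $s'_j\le t'_j-B$ for some $j$. Lemma 3.2 and (3.6) give $h\in H$ with $D_ug^p=D_ug^h$. Thus $\|D_ug^p\|\le2^d\epsilon$. By Lemma 3.4,

$$\|g^p-\Pi_Tg^p\|\le Q^C\epsilon .$$

Since $\|g^p\|_G\le\epsilon$, Lemma 3.1 applied to $\Pi_Tg^p$ gives $\|g^p\|\le Q^C\epsilon$.

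By (3.6), it follows that $\|D_ug^x\|\le Q^C\epsilon$ for all high $u\le t''$. As $t\in S$ was arbitrary, this holds for all high $u$. Lemma 3.4 with $T=\emptyset$ now yields $\|g^x\|\le Q^C\epsilon$. ■

## 4 Query points and the approximation

Fix an integer $A=A(d)\ge1$ such that Lemma 3.4 and Theorem 3.5 hold with $Q^A$ in place of $Q^C$. Put

$$\beta_0:=1+880A(r+1)(d-1). \tag{4.1}$$

From now on, constants depend on $d$ and $r$. Let $k_0=k_0(d,r)$ be a sufficiently large integer. In particular, we require that $k_0\ge\max\{2,r,K_0\}$, with $K_0$ from Lemma 5.2 below, and that $50Ak\le b^k$ for all $k\ge k_0$.

Given $n\ge0$, put $n_k:=n+20Ak$. We build a set $X_n\subset\Gamma$ in stages $k=k_0,2k_0,4k_0,\dots,k_1$. The last stage $k_1$ is the first one with $(n_k+1)^d\le b^k$. Its minimality implies

$$b^{k_1}\le C(n+1)^{4d}. \tag{4.2}$$

We start with $\mathcal Z_{k_0}:=\{\Gamma\}$.

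**Stage $k$:** Apply Theorem 3.5 to every slice in $\mathcal Z_k$, at level $n_k$, with $Q=b^k$ and $K=50Ak$. Add the resulting points to $X_n$.

**Next family:** If $k<k_1$, let $\mathcal Z_{2k}$ consist of the resulting slices together with the family $\mathcal P$ of Lemma 3.4 at level $n_{2k}$, with $Q=b^{2k}$ and $K=50Ak$.

**Stopping:** If $k=k_1$, then $n_k\le Q$, and no new slices are needed.

To count the points, let $W_k:=w_{n_k}(\mathcal Z_k)$. Then $W_{k_0}=b^{n+20Ak_0}$, and (3.2) gives

$$W_{2k}\le b^{-29Ak}W_k+b^{n-8Ak}.$$

By induction, $W_k\le b^{n-2Ak}$ for $k>k_0$. Stage $k$ adds at most $b^{Ak}W_k$ points, so

$$\#X_n\le C_1b^n \tag{4.3}$$

for some $C_1=C_1(d,r)\ge1$. Given $N$, let $n_*$ be the largest integer with $2C_1b^{n_*}\le N$. Our query set is

$$\Lambda_N:=\bigcup_{0\le n\le n_*}\chi(X_n).$$

It has at most $N$ points and does not depend on $f$. The sets $\Lambda_N$ increase with $N$, so earlier queries are reused when the budget grows.

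Suppose that we receive values $y$ with $\|y-f\|_{\Lambda_N}\le\delta$, where $\delta\ge0$ is known. Exact queries correspond to $\delta=0$. Among all $h$ with $\|y-h\|_{\Lambda_N}\le\delta$, let $\tilde f_N$ be one for which $\|h\|_{r,\beta_0}$ is at most twice the infimum. If the infimum is zero, then $h=0$ qualifies.

## 5 Error of approximation

**Theorem 5.1** *Let $\beta_0$ be given by (4.1). There are $C=C(d,r)$ and $\gamma=\gamma(d)$ such that, for $N\ge2$ and all $g$ with $\|g\|_{r,\beta_0}<\infty$,*

$$\|g\|\le C\big(N^{-r}\|g\|_{r,\beta_0}+(\log N)^\gamma\|g\|_{\Lambda_N}\big). \tag{5.1}$$

*Consequently, if $\|f\|_{r,\beta_0}<\infty$, then*

$$\|f-\tilde f_N\|\le C\big(N^{-r}\|f\|_{r,\beta_0}+(\log N)^\gamma\delta\big). \tag{5.2}$$

We first transfer Lemma 2.1 to the differences $D_u$. We then run through the stages of §4 in reverse order.

### 5.1 Counting the significant differences

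**Lemma 5.2** *There is $K_0=K_0(d,r)$ with the following property. Let $\|g\|_{r,\beta_0}\le1$ and $\|g\|\le b^{-rn}$, and put $\hat g:=b^{rn}g\circ\chi$. Then:*

*(i) $\|D_u\hat g\|\le b^{-(|u|-n)/2}$ whenever $|u|\ge n+K_0$.*

*(ii) For every integer $K\ge K_0$, at most $b^{K/(110A)}$ shapes satisfy $|u|\ge n-K$ and $\|D_u\hat g\|>b^{-K}$.*

**Proof:** Put $\varepsilon_s:=b^{rn}\|\Delta_sg\|$. By (2.1), $\varepsilon_s\le Cb^{-(|s|-n)_+}$. For $i\ge1$, the operator $E^j_i-E^j_{i-1}$ compares points of $\Omega$ at distance at most $b^{1-i}$. Applying (2.2) in the variables with $u_j>s_j$ gives

$$\|D_u\hat g\|\le C\sum_sb^{-|(u-s)_+|}\varepsilon_s. \tag{5.3}$$

Let $m:=|u|-n$, $h_+:=|(s-u)_+|$ and $h_-:=|(u-s)_+|$. The term with index $s$ is at most $Cb^{-\max\{h_-,\,m+h_+\}}$. The maximum is at least $\frac34m+\frac14(h_++h_-)$. Summation gives $\|D_u\hat g\|\le Cb^{-3m/4}$, which proves (i).

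Let $u$ be as in (ii). By (i), $-K\le m\le2K$. The maximum is also at least $(h_++h_--K)/2$. Hence the terms with $h_++h_->4K$ contribute at most $CK^{d-1}b^{-3K/2}$ to (5.3). For large $K_0$, this is at most $b^{-K}/2$. Some $s$ with $h_++h_-\le4K$ therefore has

$$\varepsilon_s\ge cK^{-d}b^{-K}\ge b^{-7K}.$$

This $s$ satisfies (2.3) with $7K$ in place of $K$, and it accounts for at most $(8K+1)^d$ shapes $u$. By Lemma 2.1 and (4.1), the number of such $u$ is at most $CK^{2d}b^{7K/(880A)}$. This proves (ii) for large $K_0$. ■

### 5.2 Proof of Theorem 5.1

We may assume $\|g\|_{r,\beta_0}=1$. Choose $n\ge0$ with $b^{-r(n+1)}<\|g\|\le b^{-rn}$. If $n>n_*$, then $\|g\|\le CN^{-r}$ and (5.1) holds. Let $n\le n_*$, and define $\hat g$ as in Lemma 5.2. We shall prove that

$$\|\hat g\|_{X_n}>b^{-7Ak_1}. \tag{5.4}$$

By (4.2), this gives $\|g\|\le C(\log N)^{28Ad}\|g\|_{\Lambda_N}$, and hence (5.1).

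Suppose that (5.4) fails. For the stages $k<k_1$, put

$$T_k:=\{u:\ |u|\ge n-110Ak,\ \|D_u\hat g\|>b^{-10Ak}\}.$$

Let $T_{k_1}$ consist of all shapes of level at most $n_{k_1}$. By Lemma 5.2 and the choice of $k_1$, each $T_k$ is $(n_k,b^k)$-admissible. Moreover, $T_k\subset T_{2k}$ for $k<k_1$. Put $g_k:=\Pi_{T_k}\hat g$. We prove by downward induction that

$$\|\hat g-g_k\|\le b^{-7Ak}, \tag{5.5}$$

$$\|\hat g\|_{\mathcal Z_k}\le b^{-5Ak}. \tag{5.6}$$

By continuity and Lemma 5.2(i), $\hat g=\sum_uD_u\hat g$. For $k=k_1$, the terms of level above $n_k$ have total norm at most $C(n_k+1)^db^{-10Ak}\le Cb^{-9Ak}$. This gives (5.5) for $k=k_1$, since $k_0$ is large.

Now let $k<k_1$, and assume both estimates at stage $2k$. Apply Lemma 3.4 to $g_{2k}$, with $T=T_k$ and with the family $\mathcal P\subset\mathcal Z_{2k}$ chosen in §4. We have

$$\Pi_{T_k}g_{2k}=g_k,\qquad\|g_{2k}\|_{\mathcal P}\le2b^{-10Ak}.$$

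Since $n_{2k}-3K=n-110Ak$, the maximum in (3.3) is at most $b^{-10Ak}$. Therefore

$$\|\hat g-g_k\|\le b^{-14Ak}+3b^{2Ak}b^{-10Ak}\le b^{-7Ak},$$

which is (5.5).

In either case, $|\hat g|\le b^{-7Ak}$ on all points and slices produced at stage $k$. For the points, this holds because (5.4) fails. For the slices, if there are any, it follows from (5.6) at stage $2k$. Thus $|g_k|\le2b^{-7Ak}$ there, and Theorem 3.5 gives

$$\|\hat g\|_{\mathcal Z_k}\le b^{-7Ak}+2b^{Ak}b^{-7Ak}\le b^{-5Ak}.$$

This completes the induction. At $k=k_0$ we obtain $\|\hat g\|\le b^{-5Ak_0}\le b^{-r}$, contrary to the choice of $n$. So (5.4) holds.

Finally, $\sigma_{2R}(f-h)\le\sigma_R(f)+\sigma_R(h)$, and hence

$$\|f-\tilde f_N\|_{r,\beta_0}\le2^{\beta_0}\big(\|f\|_{r,\beta_0}+\|\tilde f_N\|_{r,\beta_0}\big)\le3\cdot2^{\beta_0}\|f\|_{r,\beta_0}.$$

Also $\|f-\tilde f_N\|_{\Lambda_N}\le2\delta$. Applying (5.1) to $f-\tilde f_N$ proves (5.2). ■

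### 5.3 Two classes of infinite rank

**Corollary 5.3** *With exact queries, $\|f-\tilde f_N\|\le CN^{-r}$ in each of the following cases.*

*(i) $f=\sum_{k\ge1}c_kf_k$ with $f_k\in\mathcal F^r(M)$ and $|c_k|\le k^{-\beta_0-1}$. Here $C=C(d,r,M)$.*

*(ii) $f(x)=F(v_1(x_{j_1}),\dots,v_m(x_{j_m}))$, where the $v_\mu$ and their derivatives up to order $r$ are bounded by one, and $F:\mathbb R^m\to\mathbb R$ and its derivatives up to order $\tau:=m(\beta_0+1)+rd$ are bounded by one. Here $C=C(d,r,m)$.*

**Proof:** By Theorem 5.1, it suffices to bound $\|f\|_{r,\beta_0}$. In case (i), the class $\mathcal F^r(M)$ is bounded in $MW^r$, and we truncate the series.

In case (ii), multiply $F$ by a smooth cutoff that equals one on $[-1,1]^m$ and is supported in $(-\pi,\pi)^m$. The Fourier coefficients of the product are $O(|k|_\infty^{-\tau})$. The function $\exp(\mathrm i\sum_\mu k_\mu v_\mu(x_{j_\mu}))$ is a product of univariate functions, with mixed norm $O(|k|_\infty^{rd})$ for $k\ne0$. The terms with $|k|_\infty\le L$ thus give a real function of rank at most $2(2L+1)^m$. Its distance from $f$ in $MW^r$ is $O(L^{m+rd-\tau})=O(L^{-m\beta_0})$. ■

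## 6 Optimality of the algorithm

The following bound shows that the rate $N^{-r}$ cannot be improved, and that it is lost when $\sigma_R(f)$ decays slowly.

**Theorem 6.1** *Let $a_0\ge a_1\ge\dots\ge0$, and let $\mathcal K:=\{f:\sigma_R(f)\le a_R\text{ for all }R\ge0\}$. Then*

$$e_N(\mathcal K)\ge c(d,r)\,N^{-r}\sum_{0\le R\le\log N}(R+1)^{d-2}a_R. \tag{6.1}$$

**Proof:** Let $X$ be the set of points that a given algorithm queries when every answer is zero. Choose the least $n$ with $2^n\ge2^{d+1}N$. For $z\in\Omega$ and $|s|=n$, consider the box $\prod_j(z_j-2^{-s_j},z_j+2^{-s_j})$. If $z$ is uniformly distributed, this box meets $X$ with probability at most $N2^{d-n}\le1/2$.

Give $s$ the weight $a_{n-s_d}$. By averaging, there is a $z$ for which the set $S$ of shapes whose boxes miss $X$ carries at least half of the total weight.

Let $\psi$ be smooth, equal to one on $[-1/2,1/2]$, and supported in $(-1,1)$. Then

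$$\sum_{i\ge0}2^{-ri}\Big|\frac{d^\nu}{dt^\nu}\psi(2^it)\Big|\le C_2,\qquad 0\le\nu\le r. \tag{6.2}$$

For $\nu<r$ this follows from a geometric series. For $\nu=r$, at most one term is nonzero. Put

$$g(x):=C_2^{-d}\,2^{-rn}\sum_{s\in S}a_{n-s_d}\prod_{j=1}^d\psi\big(2^{s_j}(x_j-z_j)\big).$$

In the terms with $n-s_d<R$, each $s_j$ takes at most $R$ values. These terms therefore form a function of rank at most $R$. By (6.2), the sum of the other terms has mixed norm at most $a_R$. Thus $\pm g\in\mathcal K$.

Both functions vanish on $X$, so the algorithm errs by at least $g(z)$ on one of them. There are $\binom{R+d-2}{d-2}$ shapes of level $n$ with $n-s_d=R$, and so

$$g(z)\ge\tfrac12C_2^{-d}\,2^{-rn}\sum_{R=0}^n\binom{R+d-2}{d-2}a_R .$$

This proves (6.1). ■

**Corollary 6.2** *If $\beta\ge\beta_0$, then $e_N(\mathcal A^\beta)\asymp N^{-r}$. For $N\ge4$,*

$$N^re_N(\mathcal A^\beta)\ge\begin{cases}c\,(\log N)^{d-1-\beta},&0\le\beta<d-1,\\ c\,\log\log N,&\beta=d-1.\end{cases}$$

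*The classes $\mathcal T_R$ satisfy (1.4).*

**Proof:** For the lower bounds on $\mathcal A^\beta$, apply Theorem 6.1 with $a_i=(i+1)^{-\beta}$. For $\mathcal T_R$, take $a_i=1$ for $i<R$ and $a_i=0$ otherwise. The upper bound on $\mathcal A^\beta$ is Theorem 5.1. Every $f\in\mathcal T_R$ has $\|f\|_{r,\beta_0}\le R^{\beta_0}$, so $e_N(\mathcal T_R)\le CR^{\beta_0}N^{-r}$. For $R>\log N$, use (1.2) and $\beta_0\ge(r+1)(d-1)$. ■

There is thus a critical exponent between $d-1$ and $\beta_0$. Above it, the classes $\mathcal A^\beta$ are recovered at the univariate rate, and below it they are not. Its exact value, and whether it depends on $r$, remain open.
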